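# Probability against condition number: a short proof for trigonometric sampling on separated knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the coefficient vector $p$ of a $d$-variate trigonometric polynomial of degree $M$, and a perturbation of $p$, be drawn independently and uniformly from balls centered at the origin. Let $y$ be the vector of samples at $r$ knots separated by at least $\gamma r^{-1/d}$. Böttcher and Potts proved, under two growth conditions linking $r$ and $M$, that the relative errors satisfy $\|\Delta p\|\le(1+o(1))\|\Delta y\|$ with probability tending to one. We give a self-contained proof that uses only the symmetry of the sphere and the inequalities of Chebyshev and Bessel. It needs no spectral norm, no Dirichlet kernel, and no evaluation of integrals over the sphere. For fixed $d$ and $\gamma$, it also gives an explicit rate and replaces both growth conditions by $r\to\infty$, which is necessary.

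**Key words.** condition number, random vector, nonuniform sampling, Toeplitz matrix, Bessel's inequality

**AMS subject classifications.** 65F35, 15A12, 47B35, 94A20

## 1. The general setting

Let $A$ be a nonzero complex matrix with $n\ge2$ columns. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Throughout, $p$ and $\widetilde p$ are independent, and each is uniformly distributed in a ball centered at the origin of the domain of $A$. With $y=Ap$, the relative errors caused by the perturbation $\widetilde p$ are
$$\|\Delta p\|=\frac{\|\widetilde p\|}{\|p\|},\qquad \|\Delta y\|=\frac{\|A\widetilde p\|}{\|Ap\|}.$$
The directions $u=p/\|p\|$ and $\widetilde u=\widetilde p/\|\widetilde p\|$ are independent and uniform on the unit sphere, and almost surely
$$\frac{\|\Delta p\|^2}{\|\Delta y\|^2}=\frac{\|Au\|^2}{\|A\widetilde u\|^2}.\tag{1.1}$$

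Böttcher and Potts [4] control this quotient through $\|A\|_{\mathrm F}$ and $\|A\|$. In their main sampling theorem [4, Theorem 6.1], the work lies in estimating $\|A\|$. We use instead the number
$$v(A)=\frac{\|A^*A\|_{\mathrm F}^2}{\|A\|_{\mathrm F}^4}.$$
For a sampling matrix, its numerator is a sum of squared Fourier coefficients, so Bessel's inequality applies. The whole proof of the sampling theorem consists of Lemma 1.1, Proposition 1.2, Lemma 5.1, and a substitution in Section 6. Sections 2, 3, and 7 are complements.

**LEMMA 1.1.** *If $G$ is a Hermitian $n\times n$ matrix and $u$ is uniform on the unit sphere of $\mathbb C^n$, then*
$$E\Big|u^*Gu-\frac{\operatorname{tr}G}{n}\Big|^2\le\frac{\|G\|_{\mathrm F}^2}{n^2}.$$

*Proof.* Suppose first that the diagonal of $G$ is constant. This is the only case needed for the sampling theorem. Then
$$u^*Gu-\frac{\operatorname{tr}G}{n}=\sum_{k\ne\ell}G_{k\ell}\,\overline{u_k}u_\ell .$$
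The random variables $\overline{u_k}u_\ell$ with $k\neq\ell$ are pairwise orthogonal. Indeed, take two different such pairs $(k,\ell)$ and $(k',\ell')$. Multiply the coordinate $u_k$ by $i$ if $k\ne k'$, and the coordinate $u_\ell$ by $i$ otherwise. This preserves the distribution of $u$ and multiplies $\overline{u_k}u_\ell u_{k'}\overline{u_{\ell'}}$ by $-1$ or $\pm i$. Hence that product has mean zero.

By symmetry, $c=E|u_ku_\ell|^2$ is the same for all $k\ne\ell$. Multiplying $\sum_\ell|u_\ell|^2=1$ by $|u_1|^2$ and taking means, we get
$$\frac1n=E|u_1|^2=E|u_1|^4+(n-1)c\ge\frac1{n^2}+(n-1)c.$$
Thus $c\le n^{-2}$, and Pythagoras' theorem gives the assertion.

The assertion is invariant under unitary similarity, and every Hermitian matrix is unitarily similar to one with constant diagonal: diagonalize it, and then conjugate by the unitary Fourier matrix, whose entries all have modulus $n^{-1/2}$. $\square$

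**PROPOSITION 1.2.** *If $0<\varepsilon<1$, then*
$$\frac{1-\varepsilon}{1+\varepsilon}\,\|\Delta y\|^2\le\|\Delta p\|^2\le\frac{1+\varepsilon}{1-\varepsilon}\,\|\Delta y\|^2\tag{1.2}$$
*with probability at least $(1-v(A)/\varepsilon^2)_+^2\ge1-2v(A)/\varepsilon^2$, where $x_+=\max(x,0)$.*

*Proof.* Put $\alpha=\|A\|_{\mathrm F}^2/n$. By Lemma 1.1 with $G=A^*A$ and Chebyshev's inequality, $\|Au\|^2$ lies in $[(1-\varepsilon)\alpha,(1+\varepsilon)\alpha]$ with probability at least $1-v(A)/\varepsilon^2$. The same holds independently for $\|A\widetilde u\|^2$. Now use (1.1). $\square$

The inequality of Lemma 1.1 is known. It follows from the exact variance of a quadratic form on the sphere, for which see Girard [6], Böttcher and Grudsky [3], and the survey [10, Section 4]. The orthogonality of the off-diagonal terms is the idea behind the random sign and random phase trace estimators [7], [8]. The proof above carries that idea over to the sphere, so that the exact variance is not needed.

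Proposition 1.2 contains the general estimate [4, (1.6)–(1.7)]. To see this, let $0<\varepsilon\|A\|^2<\|A\|_{\mathrm F}^2/n$, apply the proposition with $\varepsilon n\|A\|^2/\|A\|_{\mathrm F}^2$ in place of $\varepsilon$, and use $\|A^*A\|_{\mathrm F}^2\le n\|A\|^4$. The result is
$$\mathbb P\left(\|\Delta p\|^2\le\frac{\|A\|_{\mathrm F}^2/n+\varepsilon\|A\|^2}{\|A\|_{\mathrm F}^2/n-\varepsilon\|A\|^2}\,\|\Delta y\|^2\right)\ge\Big(1-\frac1{n\varepsilon^2}\Big)_+^2\ge\Big(1-\frac2{(n+2)\varepsilon^2}\Big)_+^2 .$$

For the complements we also record that $\|A^*A\|_{\mathrm F}\le\|A\|\,\|A\|_{\mathrm F}$ implies
$$v(A)\le\|A\|^2/\|A\|_{\mathrm F}^2.\tag{1.3}$$

## 2. Toeplitz systems

Give $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ the Lebesgue measure of total mass one. For $a\in L^\infty(\mathbb T^d)$ with Fourier coefficients $a_m$, let $T_N(a)=(a_{j-k})$ with $j,k\in\{1,\dots,N\}^d$. The following is [4, Theorem 2.1] with a factor $2$ removed from the constant. Parseval's identity replaces the Avram–Parter theorem used there.

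**THEOREM 2.1.** *If $0<\varepsilon\|a\|_\infty^2<\|a\|_2^2$, then for all large $N$ the system $T_N(a)p=y$ satisfies*
$$\mathbb P\left(\|\Delta p\|^2\le\frac{\|a\|_2^2+\varepsilon\|a\|_\infty^2}{\|a\|_2^2-\varepsilon\|a\|_\infty^2}\,\|\Delta y\|^2\right)\ge\Big(1-\frac2{N^d\varepsilon^2}\Big)^2.$$

*Proof.* As a compression of multiplication by $a$, the matrix $T_N(a)$ has norm at most $\|a\|_\infty$. Counting entries and using monotone convergence, we find
$$\frac{\|T_N(a)\|_{\mathrm F}^2}{N^d}=\sum_{m\in\mathbb Z^d}|a_m|^2\prod_{\nu=1}^d\Big(1-\frac{|m_\nu|}N\Big)_+\longrightarrow\|a\|_2^2 .$$
Put $b=\|a\|_\infty^2/\|a\|_2^2\ge1$. By (1.3), $v(T_N(a))\le2b^2/N^d$ for large $N$. Apply Proposition 1.2 with $b\varepsilon$ in place of $\varepsilon$. $\square$

## 3. Limitations

The quotient (1.1) does not concentrate if $n\to\infty$ while the rank of $A$ is at most a fixed number $R$. Let $\lambda_1,\dots,\lambda_R$ be the $R$ largest eigenvalues of $A^*A$, and let $g,\widetilde g$ be independent standard Gaussian vectors in $\mathbb C^n$. Then (1.1) has the distribution of
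$$\frac{\sum_{k\le R}\lambda_k|g_k|^2}{\sum_{k\le R}\lambda_k|\widetilde g_k|^2}\cdot\frac{\|\widetilde g\|^2}{\|g\|^2}.$$
The second factor tends to $1$ in probability. The first is at least $8$ if $|g_k|^2\ge8|\widetilde g_k|^2$ for all $k\le R$. This event has probability $9^{-R}$, because the squared moduli are independent exponential variables. Therefore
$$\liminf_{n\to\infty}\mathbb P\big(\|\Delta p\|>2\|\Delta y\|\big)\ge9^{-R}.\tag{3.1}$$

## 4. Sampling of trigonometric polynomials

Let $M\ge1$, $\Pi_M=\{-M,\dots,M\}$, and $n=(2M+1)^d$. Given $r\ge2$ knots $x_1,\dots,x_r\in\mathbb T^d$, the matrix
$$U=\big(e^{2\pi ik\cdot x_j}\big)_{1\le j\le r,\ k\in\Pi_M^d}$$
maps the coefficients of $\sum_kp_ke^{2\pi ik\cdot x}$ to its values at the knots. The separation distance is
$$\mu=\min_{h\ne j}\operatorname{dist}(x_h,x_j),\qquad\operatorname{dist}(x,x')=\min_{k\in\mathbb Z^d}\|x-x'+k\|_\infty .$$
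In asymptotic statements $d$ is fixed, $M\to\infty$, and the knots and their number depend on $M$.

Bass and Gröchenig [2] obtain estimates valid for all polynomials by choosing the knots at random. In [4], as here, the knots are deterministic and the polynomial is random. Theorem 6.1 of [4] assumes that
$$\mu\ge\gamma_1r^{-1/d},\qquad\gamma_2M^{1/2+\eta}\le r^{1/d}\le\gamma_3\exp\sqrt[3]{M}\tag{4.1}$$
with positive constants $\gamma_1,\gamma_2,\gamma_3,\eta$. It concludes that $\mathbb P(\|\Delta p\|\le C_M\|\Delta y\|)\ge P_M$ for the system $Up=y$, where $C_M>1$ and $P_M<1$ both tend to $1$.

The proof in [4], the only one we know in the literature, starts from the moment computations of [3]. It estimates sums of absolute values of the multivariate Dirichlet kernel over the knots. It converts these into a bound for $\|U\|$ through the Toeplitz symbol or Gershgorin's theorem, and then uses (4.1) to absorb the resulting powers and logarithms. Sharper bounds for the norms of such matrices come from the large sieve and extremal functions (see [1], [9]), but quoting them only moves the work elsewhere.

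We do not estimate $\|U\|$ in the proof. We apply Bessel's inequality to one function, the indicator of a union of small cubes around the knots. Thickening points in this way is the device of Gallagher's mean value lemma [5, Lemma 1].

## 5. The Frobenius norm

The matrix $T=U^*U$ has the entries
$$T_{k\ell}=t_{k-\ell},\qquad t_m=\sum_{j=1}^re^{-2\pi im\cdot x_j}\quad(m\in\Pi_{2M}^d).$$
In particular its diagonal is constant, and $\|U\|_{\mathrm F}^2=nr$.

For $0<s\le1/(4M)$, let $Q=(-s/2,s/2)^d$. Since $(\sin x)/x\ge2/\pi$ for $|x|\le\pi/2$, we have
$$\varphi(m):=\int_Qe^{-2\pi im\cdot x}\,dx=s^d\prod_{\nu=1}^d\frac{\sin\pi m_\nu s}{\pi m_\nu s}\ge\Big(\frac{2s}\pi\Big)^d\quad(m\in\Pi_{2M}^d),\tag{5.1}$$
where a factor with $m_\nu=0$ is read as $1$.

**LEMMA 5.1.** *If $\mu>0$ and $s=\min(\mu,1/(4M))$, then*
$$\|T\|_{\mathrm F}^2\le(\pi/2)^{2d}\,nr\,s^{-d}.$$

*Proof.* Since $s\le\mu$, the cubes $x_j+Q$ are disjoint in $\mathbb T^d$. The indicator of their union therefore has squared $L^2$ norm $rs^d$ and Fourier coefficients $t_m\varphi(m)$. By (5.1) and Bessel's inequality,
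$$\Big(\frac{2s}\pi\Big)^{2d}\sum_{m\in\Pi_{2M}^d}|t_m|^2\le rs^d .$$
Each of the $n$ rows of $T$ uses each index $m$ at most once, so $\|T\|_{\mathrm F}^2\le n\sum_{m\in\Pi_{2M}^d}|t_m|^2$. $\square$

## 6. The system $Up=y$

**THEOREM 6.1.** *Suppose $\mu\ge\gamma r^{-1/d}$ with a constant $\gamma>0$, and put*
$$\theta=\Big(\frac\pi2\Big)^{2d}\max\Big(\frac1{\gamma^dn},\frac{2^d}r\Big).$$
*Then (1.2) holds with probability at least $1-2\theta/\varepsilon^2$ for every $\varepsilon\in(0,1)$. If in addition $r\to\infty$ as $M\to\infty$, then*
$$\mathbb P\big(\|\Delta p\|\le C_M\|\Delta y\|\big)\ge P_M$$
*with numbers $C_M>1$ and $P_M<1$ satisfying*
$$C_M=1+O\big(\min(n,r)^{-1/3}\big),\qquad P_M=1-O\big(\min(n,r)^{-1/3}\big).$$

*Proof.* In Lemma 5.1 we have $s^{-d}=\max(\mu^{-d},(4M)^d)\le\max(r/\gamma^d,2^dn)$. Hence
$$v(U)=\frac{\|T\|_{\mathrm F}^2}{(nr)^2}\le\theta,$$
and Proposition 1.2 gives the first assertion. If $r\to\infty$, then $\theta=O(1/\min(n,r))\to0$. Whenever $\theta<1$, take
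$$\varepsilon=\theta^{1/3},\qquad C_M=\sqrt{\frac{1+\varepsilon}{1-\varepsilon}},\qquad P_M=1-2\varepsilon .$$
For the finitely many other $M$, take $C_M=2$ and $P_M=0$. $\square$

Since (4.1) forces $r\to\infty$, this proves [4, Theorem 6.1] in full. The condition $r\to\infty$ cannot be weakened. If $r$ is bounded along a subsequence, then so is the rank of $U$, and (3.1) rules out $C_M\to1$ together with $P_M\to1$.

## 7. The systems $\sqrt WUp=y$, $U^*Up=y$, and $UU^*p=y$

For the other systems considered in [4] we do use a spectral norm. It comes from the argument of Lemma 5.1 once coefficients are attached to the cubes, which gives a standard form of the large sieve inequality. Let $W=\operatorname{diag}(w_1,\dots,w_r)$ with $w_j>0$, and let $s\le 1/(4M)$ and $Q$ be as in (5.1).

**LEMMA 7.1.** *If the knots in each translate of $Q$ have total weight at most $L$, then $\|\sqrt WU\|^2\le(\pi/2)^{2d}Ls^{-d}$.*

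*Proof.* For $c\in\mathbb C^r$ put $f=\sum_jc_j\sqrt{w_j}\,\mathbf 1_{x_j+Q}$. The Cauchy–Schwarz inequality gives $|f|^2\le L\sum_j|c_j|^2\mathbf 1_{x_j+Q}$. For $k\in\Pi_M^d$, the $k$th Fourier coefficient of $f$ is $\varphi(k)(U^*\sqrt Wc)_k$. By (5.1) and Bessel's inequality,
$$(2s/\pi)^{2d}\|U^*\sqrt Wc\|^2\le Ls^d\|c\|^2.\qquad\square$$

**THEOREM 7.2.** *Let $\gamma$ and $L_0$ be positive constants, and assume one of the following.*

(a) *The separation distance satisfies $\mu\ge\gamma r^{-1/d}$.*

(b) *The unit cube is divided into an $m_1\times\dots\times m_d$ grid of congruent boxes, with all $m_\nu\le\gamma M$, and no box contains more than $L_0$ knots.*

*Then $v(A)=O(1/\min(n,r))$ for $A=U$, $U^*U$, and $UU^*$. If also $r\to\infty$, the last assertion of Theorem 6.1 holds for all three systems.*

*Proof.* Use Lemma 7.1 with $W=I$. In case (a), take $s=\min(\mu,1/(4M))$ and $L=1$. In case (b), take $s=1/(4M)$. A translate of $Q$ then meets $O(1)$ boxes, so $L=O(1)$. In both cases $\|U\|^2=O(\max(n,r))$.

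The matrices $U^*U$ and $UU^*$ have spectral norm $\|U\|^2$ and equal Frobenius norms. Their diagonal entries are $r$ and $n$, respectively, so the common squared Frobenius norm is at least $nr\max(n,r)$. Together with $\|U\|_{\mathrm F}^2=nr$ and (1.3), this gives the three bounds for $v(A)$. Conclude as in the proof of Theorem 6.1. $\square$

**THEOREM 7.3.** *Let the knots be distinct, with mesh norm $\delta=2\max_x\min_j\operatorname{dist}(x,x_j)=O(1/M)$. Let $w_j$ be the volume of the cell of $x_j$ in a Voronoi partition of $\mathbb T^d$. Then the system $\sqrt WUp=y$ satisfies $\|\Delta p\|\le(1+O(M^{-d/3}))\|\Delta y\|$ with probability $1-O(M^{-d/3})$.*

*Proof.* Each cell lies within distance $O(\delta)$ of its knot. So Lemma 7.1 applies with $s=1/(4M)$ and $L=O(M^{-d})$, and gives $\|\sqrt WU\|=O(1)$. Since $\|\sqrt WU\|_{\mathrm F}^2=n$, we get $v(\sqrt WU)=O(1/n)$ from (1.3). Take $\varepsilon=n^{-1/3}$ in Proposition 1.2. $\square$

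Theorem 7.2(a) contains Theorems 8.1 and 9.1 of [4], where $r\to\infty$ is a standing assumption. The remaining theorems of [4] are recovered only in modified form.

Theorem 7.2(b) corresponds to Theorems 6.2, 8.2, and 9.2 there. It adds the hypothesis $m_\nu\le\gamma M$, and it yields the rate $M^{-d/3}$ only when $r$ is at least a constant times $M^d$, which Theorem 9.2 does not assume. The bound [4, (5.5)] behind those three theorems cannot hold for unrestricted $m_\nu$, because $\|T\|\ge r$.

Theorem 7.3 has the rate $M^{-d/3}$ where [4, Theorem 7.1] states $M^{-d/2}$. With the choice $\varepsilon=M^{-d/2}$ made there, the probability bound [4, (1.7)] does not tend to one. Neither point affects Theorem 6.1.
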